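# Blow-Up Barriers in the Physics-Informed Loss of the Klein–Gordon Equation: Traps That More Fourier Features Do Not Remove

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Levenberg–Marquardt training of physics-informed neural networks (FALM-PINN) is known to approach critical points of the loss. We show that a rich basis, dense sampling and a warm start of small loss do not turn this into convergence to the solution. We study the continuum loss, with penalized initial and boundary data, for the equation $u_{tt}-\Delta u+u^2=f$ on the unit square. In function space its only critical point is the solution. Nevertheless, for every large $n$ we construct a smooth solution for which the sublevel set of height $n$ has at least $2^n-1$ further components, or traps, each reaching down to loss $O(1/n)$. For every hidden map that is an embedding, almost surely each trap contains a local minimizer of the coefficient problem for every large number of Fourier features. The relative $L^2$ error of these minimizers tends to infinity as features are added. Runs that start in a trap and obey the known step-size conditions never leave it, provided the sampling error is small. We also find the sharp level at which traps appear. For a fixed horizon $T$ and solutions bounded by $M$, the infimum of the loss over all traps is $\exp(-(2\sqrt2+o(1))T\sqrt M)$ as $M\to\infty$.

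## 1. Introduction

Physics-informed neural networks (PINNs) solve a partial differential equation (PDE) by minimizing its squared residual [1]. One way to simplify this optimization is to separate the learning of a basis from the fitting of its coefficients. For linear PDEs the coefficient problem is convex [2]. Wu, Barreau, Aguiar and Johansson [3] extend the approach to nonlinear PDEs with FALM-PINN, which alternates Levenberg–Marquardt (LM) steps on the coefficients with gradient steps on the hidden layers. For bounded iterates, large damping and small learning rates, they prove that every accumulation point is critical. This leaves open whether the limit must approximate the solution when the basis is rich and the warm-up has made the loss small.

Several results suggest that it might. Zhao and Luo [4] prove convergence to critical points for random feature models, and Riedl et al. [5] obtain zero loss for regularized Gauss–Newton training of wide networks on linear PDEs. Sirignano et al. [6] prove convergence to the solution for semilinear elliptic equations with a bounded nonlinearity, a unique solution and a surjective linearization. In function space, Lemoine and Münch [7] and Münch and Trélat [8] use the Newton direction to build globally convergent least-squares methods, for the Navier–Stokes system and for the control of semilinear waves respectively.

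Another line of work identifies obstructions. Rohrhofer et al. [9] observe numerically that fixed points of a dynamical system create local minima. Langer [10] proves non-uniqueness caused by finite collocation, and Zuazua [11] shows that parameters can escape while the functions converge. The nearest work is that of Esteve-Yagüe, Tsai and Osher [12]. They exhibit a spurious critical point at which the linearization is not surjective, and an unattained positive infimum for a conservation law that has no solution in the admissible class.

The obstruction found here occurs with a unique smooth solution, a linearized problem that is uniquely solvable at every function, and the exact loss. It comes from nearby data for which no solution survives to the final time. To our knowledge, no such obstruction has been proved before. We work with the equation of the first benchmark in [3], for solutions that we construct, and obtain three results.

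1. The sublevel sets can have arbitrarily many spurious components, with arbitrarily low floors and arbitrarily high barriers (Theorem 2).
2. In every spurious component, lowering the loss to its infimum sends the $L^2$ error to infinity (Theorem 1). This produces local minimizers of the FALM-PINN coefficient problem whose error diverges as the basis grows (Theorem 4).
3. The loss that a warm-up must reach to exclude such components is exponentially small in the square root of the amplitude. We determine the constant in the exponent (Theorem 3).

The barrier argument descends from the blow-up methods of Kaplan [13] and Mitidieri and Pohozaev [14]. As in Yordanov and Zhang [15], the test function is built from a solution of a linear wave equation. Here that solution changes sign, which lets us exclude a slab of data lying between two solvable problems.

Section 2 fixes the setting. Section 3 gives the construction and its analysis, Section 4 applies it to training, and Section 5 lists what remains open. Appendix A shows that the viscous Burgers equation has no spurious components.

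## 2. Background

### 2.1. The physics-informed loss

Fix $T,\lambda>0$. Let $G=(0,1)^2$, $\Omega=(0,T)\times G$, $\Sigma=(0,T)\times\partial G$ and $\mathcal U=C^2(\overline\Omega)$. Write $\Box=\partial_t^2-\Delta$ and $\mathscr N[u]=\Box u+u^2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are spatial.

A *target* is a function $u^*\in C^\infty(\overline\Omega)$. It determines the source $f=\mathscr N[u^*]$, the initial and boundary data, and the loss

$$
\mathcal L(u)=\lambda\|\mathscr N[u]-f\|_{L^2(\Omega)}^2+\|u-u^*\|_{L^2(\Sigma)}^2+\|(u-u^*)(0)\|_2^2+\|\partial_t(u-u^*)(0)\|_2^2 .
$$

Other positive weights on the four terms change only the constants below.

A *trap of height $H$* is a connected component $\mathcal C$ of $\{u\in\mathcal U:\mathcal L(u)<H\}$ that does not contain $u^*$. Its *floor* is $\inf_{\mathcal C}\mathcal L$. This is the notion of a spurious valley [16], taken in function space, so it does not depend on an architecture. A trap is open, and $\mathcal C\cap\{\mathcal L\le H'\}$ is closed for every $H'<H$.

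### 2.2. Fourier-enhanced features and alternating training

Let $z_\omega(t,x)$ be the last hidden layer of a tanh network. Let $\mathbf b_1,\mathbf b_2,\dots$ be independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$. The model of [3] is $u_{\omega,\beta}=\beta^\top\psi_D$, where

$$
\psi_D=D^{-1/2}\big(\cos(2\pi \mathbf b_j^\top z_\omega),\ \sin(2\pi \mathbf b_j^\top z_\omega)\big)_{j\le D}.
$$

The training objective $\Phi(\omega,\beta)=\|\boldsymbol r\|^2$ is $\mathcal L(u_{\omega,\beta})$ or a sampled version of it. The *lower-level problem* minimizes $\Phi$ over $\beta$. With $\mathbf J=\nabla_\beta\boldsymbol r$, FALM-PINN alternates LM steps

$$
(2\mathbf J^\top\mathbf J+\gamma I)\,\Delta\beta=-\nabla_\beta\Phi
$$

with steps $\Delta\omega=-\eta_\omega\nabla_\omega\Phi$.

Call a run *descending* if $\Phi$ never exceeds its initial value on the polygonal path through all successive iterates, inner ones included. The analysis in [3] takes $\gamma>L/2$ and $\eta_\omega<2/L$, where $L$ is a Lipschitz constant of $\nabla\Phi$ along the steps. Such runs are descending, since for $0\le\tau\le1$

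$$
\Phi(\omega,\beta+\tau\Delta\beta)\le\Phi(\omega,\beta)-\tau(\gamma-L/2)\|\Delta\beta\|^2 ,
$$

and the same bound holds for the $\omega$-step with $1/\eta_\omega$ in place of $\gamma$.

## 3. The barrier construction

Suppose that $(\Box+q)W=0$ and put $U=q/2$. For $s=\pm1$ and any $w$,

$$
\mathscr N[U+w]-\mathscr N[U+sW]=\Box w+qw+w^2-W^2. \tag{1}
$$

In particular, $U+W$ and $U-W$ have the same source. We choose $W$ to grow exponentially, change sign once, and then decay. The two solutions then have almost the same data, but we will show that no function matches the data halfway between them.

Fix $\theta\in(0,1]$ and put $\kappa=1-\theta^2/4$. Fix a smooth nonincreasing function $\xi$ with $\xi=1$ on $(-\infty,1]$ and $\xi=0$ on $[2,\infty)$. In Sections 3.1, 3.2 and 3.3.3, the positive constants $c,C$ depend only on $\theta$.

### 3.1. The temporal profile

**Lemma 1 (Temporal profile).** *For all large $S$ there are smooth functions $a,Q$ on $[0,\infty)$ with $a''+Qa=0$ such that:*

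1. *$a'(0)=0$, $a>0$ on $[0,S)$, $a<0$ on $(S,\infty)$, and $\int_0^\infty a^3\ge c$;*
2. *$|a(t)|\le Ce^{-|t-S|}$ everywhere, $a(t)\ge ce^{t-S}$ on $[0,S-1]$, and $a'=-a$ on $[S+C,\infty)$;*
3. *$|Q|\le1+\theta$ and $\int_0^\infty|Q+1|\le C$.*

*Proof.* For $b\ge1$, let $p_b(t)=t$ on $[0,b]$. Continue it as a $C^1$ function, first by $p_b''=-p_b$ until $p_b'=-p_b$, and then by a multiple of $e^{-t}$. The switch occurs before $p_b$ vanishes, so $p_b>0$ on $(0,\infty)$ and $|p_b''|\le p_b$ almost everywhere.

Let $a_0(t)=p_b(-t)$ for $t\le0$ and $a_0(t)=-p_1(t)$ for $t\ge0$. Let $a_1$ be its convolution with an even nonnegative mollifier supported in $[-\frac14,\frac14]$. Then $a_1(t)=-t$ on $[-b+\frac14,\frac34]$. For $|t|\ge\frac12$, the function $a_0$ has one sign on the averaging window, so $a_1$ has that sign and $|a_1''|\le|a_1|$. Both tails of $a_1$ are multiples of $e^{-|t|}$. Its negative part does not depend on $b$, so we can fix $b$ with $\int_{\mathbb R}a_1^3>0$.

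Set

$$
a(t)=a_1(t-S)\big(1+\xi(t/t_0)e^{-2t}\big),\qquad Q=-a''/a,
$$

where $Q=0$ near $t=S$. For large $S$, the function $a$ is a multiple of $e^t+\xi(t/t_0)e^{-t}$ on $[0,2t_0]$. Hence $a'(0)=0$, and $|Q+1|\le C/t_0$ on that interval. Choose $t_0\ge1$ with $C/t_0\le\theta$. The other properties are inherited from $a_1$. ∎

### 3.2. The spatial profile

Let $\mathcal H=-\partial_x^2+\theta^2(1-2\operatorname{sech}^2\theta x)$ on $\mathbb R$. With $B=\partial_x+\theta\tanh\theta x$, we have $\mathcal H=B^*B$ and $BB^*=-\partial_x^2+\theta^2$. Thus $\mathcal H$ has the simple eigenvalue $0$, with normalized eigenfunction $\varphi_\infty=\sqrt{\theta/2}\operatorname{sech}\theta x$, and the rest of its spectrum is $[\theta^2,\infty)$.

For $R<\infty$, let $\varphi_R$ be the positive normalized Dirichlet ground state of $\mathcal H$ on $(-R,R)$, with eigenvalue $\nu_R$. Put $\nu_\infty=0$. Cutting off $\varphi_\infty$ shows that $\nu_R\to0$, and by min–max the second eigenvalue is at least $\theta^2$. The spectral gap of $\mathcal H$ then gives $\varphi_R\to\varphi_\infty$ in $L^2(\mathbb R)$, after extension by zero.

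Each $\varphi_R$ solves a linear ODE with uniformly bounded coefficients, so on a unit interval its $C^2$ norm is controlled by its $L^2$ norm. Hence $\varphi_R$ is uniformly bounded, $\varphi_R\to\varphi_\infty$ in $C^1_{\rm loc}$, and $\varphi_R'(\pm R)\to0$.

For large $R\le\infty$ define

$$
P=(-R,R)^2,\qquad \phi=\varphi_R\otimes\varphi_R,\qquad V=2\theta^2(1-\operatorname{sech}^2\theta x_1-\operatorname{sech}^2\theta x_2)-2\nu_R .
$$

Write $\phi_\infty$ for $\phi$ when $R=\infty$. Then $(-\Delta+V)\phi=0$ and $|V|\le3\theta^2$. With Dirichlet conditions, $-\Delta+V\ge\theta^2/2$ on $\phi^\perp$. Moreover $\epsilon_R:=\|\partial_{\mathbf n}\phi\|_{L^2(\partial P)}\to0$. All boundary terms are zero by convention when $R=\infty$.

For an amplitude $A\in(0,1)$, set

$$
q=Q(t)+V(x),\qquad W=A\,a(t)\phi(x).
$$

Then $(\Box+q)W=0$ and $|q|\le1+4\theta$.

We will need the growth rates of the modes of $\Box+q$. Suppose $k''+(\nu+Q)k=0$, and write $|k|_\nu=|k|+|k'|/\sqrt{1+\nu}$. For $t\ge t'$,

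$$
|k(t)|_\nu\le C\,|k(t')|_\nu\cdot
\begin{cases}e^{t-t'},&\nu=0,\\ e^{\kappa(t-t')},&\nu\ge\theta^2/2.\end{cases} \tag{2}
$$

For $Q\equiv-1$ this follows from the explicit solutions, since $1-\theta^2/2\le\kappa^2$. The general case follows from Gronwall's inequality and $\int|Q+1|\le C$.

### 3.3. Theoretical analysis

The loss controls the data only in $L^2$, so we begin with a linear estimate at that regularity. We then derive properties shared by all traps, prove the barrier, and assemble the examples.

#### 3.3.1. A linear estimate in the norms of the loss

On a square, solutions with $L^2$ boundary values are defined through their sine coefficients by Green's formula. The next lemma combines a Strichartz-type bound with the hidden regularity estimate of [17]. We include a proof because the constant must not depend on the square.

**Lemma 2 (Linear estimate).** *Let $P=(-R,R)^2$ with $\frac12\le R\le\infty$. Let $\Box\zeta=F$ in $P$, with $F$ square integrable, zero initial data and boundary values $g$. Then, with an absolute constant $C$,*

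$$
\|\zeta(t)\|_2^2\le C\int_0^t(1+t-t')^6\|F(t')\|_1^2\,dt'+C(1+t)\|g\|^2_{L^2((0,t)\times\partial P)}.
$$

*Proof.* First let $g=0$. The wave kernel $E_r(x)=\frac1{2\pi}(r^2-|x|^2)_+^{-1/2}$ has symbol $\sin(r|\eta|)/|\eta|$. The product formula for sines gives

$$
0\le E_r*E_{r'}=\frac12\int_{|r-r'|}^{r+r'}E_\tau\,d\tau\le\frac1{4\pi}\Lambda(r,r'),\qquad \Lambda(r,r')=\log\frac{2(r+r')}{|r-r'|}.
$$

Extend $F$ to the plane by odd reflections, and let $F_r$ be $F(t-r)$ restricted to the points within distance $r$ of $P$. Then $\zeta(t)=\int_0^tE_r*F_r\,dr$ on $P$, and $\|F_r\|_{L^1(\mathbb R^2)}\le C(1+r)^2\|F(t-r)\|_{L^1(P)}$. Expanding the square,

$$
\|\zeta(t)\|_2^2\le\int_0^t\!\!\int_0^t\Lambda(r,r')\|F_r\|_1\|F_{r'}\|_1\,dr\,dr'.
$$

The kernel $\Lambda(r,r')/((1+r)(1+r'))$ belongs to $L^2((0,\infty)^2)$. Indeed, $\Lambda$ is bounded for $r'\le r/2$, and $\int_{r/2}^r\Lambda^2\,dr'\le Cr$. Cauchy–Schwarz gives the first term.

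Now let $F=0$. Let $\psi$ be a finite sine series with $\Box\psi=0$, $\psi(t)=0$ and $\|\psi_t(t)\|_2=1$. Then $|\langle\zeta(t),\psi_t(t)\rangle|=|\int_0^t\int_{\partial P}g\,\partial_{\mathbf n}\psi|$. Multiplying $\Box\psi=0$ by $x\cdot\nabla\psi$ and using conservation of energy gives

$$
\frac R2\int_0^t\!\!\int_{\partial P}|\partial_{\mathbf n}\psi|^2=\Big[\int_P\psi_t\,x\cdot\nabla\psi\Big]_0^t+\int_0^t\!\!\int_P\psi_t^2\le\sqrt2R+t .
$$

Duality gives the second term. ∎

The Dirichlet cosine and sine propagators have $L^2$ operator norms at most $1$ and $t$. Consequently, if $\Box e=F+h$ on $\Omega$, then

$$
\begin{aligned}
\|e(t)\|_2\le{}& C_T\Big(\|e(0)\|_2+\|e_t(0)\|_2+\|e\|_{L^2((0,t)\times\partial G)}+\|F\|_{L^2(0,t;L^1)}\Big)\\
&+\int_0^t(t-t')\|h(t')\|_2\,dt'.
\end{aligned}\tag{3}
$$

#### 3.3.2. Descent paths and the structure of traps

In this subsection the constants depend only on $T$ and $\lambda$. The path below is the continuous form of the Newton direction used in [7, 8].

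**Lemma 3 (Descent path).** *There are $c_1,C_1>0$ with the following property. Let $\|u^*\|_\infty\le M$, $u\in\mathcal U$, $d=\mathcal L(u)^{1/2}$ and $\bar\tau\in[0,1]$. Assume that*

$$
\text{(a)}\quad \bar\tau d\le c_1\exp\big(-C_1\|u\|^2_{L^2(\Omega)}\big)\qquad\text{or}\qquad\text{(b)}\quad d\le c_1e^{-T\sqrt{2M}}.
$$

*Then for every $\delta>0$ there is a continuous path $(\tilde u_\tau)_{0\le\tau\le\bar\tau}$ in $\mathcal U$, starting at $u$, with*

$$
|\mathcal L(\tilde u_\tau)-(1-\tau)^2\mathcal L(u)|\le\delta .
$$

*If $\bar\tau=1$, the path ends at $u^*$. In case (b), also $\sup_t\|u(t)-u^*(t)\|_2\le Cd\,e^{T\sqrt{2M}}$.*

*Proof.* Put $v=u-u^*$. Let $y_\tau$ solve

$$
\Box y+2(u-\tau v)y+y^2=\tau(1-\tau)v^2
$$

with zero initial and boundary data, and set $u_\tau=u-\tau v+y_\tau$. Then

$$
\mathscr N[u_\tau]-f=(1-\tau)(\mathscr N[u]-f).
$$

The initial and boundary errors are also multiplied by $1-\tau$, and $y_0=y_1=0$.

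The nonlinearity is locally Lipschitz from $H_0^1$ to $L^2$. Hence there is a unique maximal solution in $H_0^1\times L^2$, which depends continuously on $\tau$ and continues as long as its energy is bounded [18]. In two dimensions $\|y^2\|_2\le C\|y\|_2\|\nabla y\|_2$, so the energy stays bounded as long as $\|y\|_2$ does. An $L^2$ bound therefore gives existence on $[0,T]$.

*Case (a).* The difference $e=u_\tau-u$ satisfies $\Box e=-(2u+e)e-\tau(\mathscr N[u]-f)$. By (3), the function $m(t)=\|e(t)\|_2$ obeys

$$
m(t)^2\le C\tau^2d^2+C\int_0^t\big(\|u(t')\|_2^2+m(t')^2\big)m(t')^2\,dt'.
$$

While $m\le1$, Gronwall's inequality gives $m\le C\tau d\exp(C_1\|u\|_{L^2(\Omega)}^2)$. This is at most $\frac12$ for small $c_1$, so the bound persists.

*Case (b).* Now take $e=u_\tau-u^*$, so that $\Box e=-e^2+(1-\tau)(\mathscr N[u]-f)-2u^*e$. Put $m(t)=\|e(t)\|_2$ and $\mu=\sqrt{2M}$. By (3), for some $C_2\ge1$,

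$$
m(t)\le C_2d+C_2\sup_{t'\le t}m(t')^2+\mu^2\int_0^t(t-t')m(t')\,dt'.
$$

If $d=0$, replace it here by an arbitrarily small positive number. While $m(t)\le2C_2d\exp(\mu t)$, the middle term is at most $4C_2^3d^2\exp(2\mu t)$. Comparison for this Volterra inequality then gives

$$
m(t)\le C_2d\cosh\mu t+6C_2^3d^2\exp(2\mu t)\le\tfrac32C_2d\exp(\mu t),
$$

provided $c_1\le1/(12C_2^2)$. Again the bound persists. Taking $\tau=0$ proves the last assertion of the lemma.

It remains to return to $\mathcal U$. Let $\Pi_N$ project onto the first $N$ sine modes. Then $\tilde u_\tau=u-\tau v+\Pi_Ny_\tau$ is a continuous path in $\mathcal U$ with the same initial and boundary values as $u_\tau$. As $(\tau,t)$ varies, the sets $\{y_\tau(t)\}\subset H^1_0$ and $\{\Box y_\tau(t)\}\subset L^2$ are compact. Since $\Pi_N$ commutes with $\Box$, we get $\mathscr N[\tilde u_\tau]\to\mathscr N[u_\tau]$ in $L^2(\Omega)$, uniformly in $\tau$. Take $N$ large. ∎

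**Theorem 1 (Structure of traps).** *For every target with $\|u^*\|_\infty\le M$:*

1. *$u^*$ is the only zero and the only critical point of $\mathcal L$ in $\mathcal U$;*
2. *every trap has floor $\ell\ge c_1^2e^{-2T\sqrt{2M}}$;*
3. *every $u$ in a trap with floor $\ell$ satisfies*

$$
\sqrt{\mathcal L(u)}-\sqrt\ell\ \ge\ c_1\exp\big(-C_1\|u\|_{L^2(\Omega)}^2\big). \tag{4}
$$

*In particular, the floor is not attained, and $\|u-u^*\|_{L^2(\Omega)}\to\infty$ along every minimizing sequence in a trap.*

*Proof.* Uniqueness of the zero is the last assertion of Lemma 3 with $d=0$. For any $u$, put $v=u-u^*$ and let $y$ solve the linear equation $\Box y+2uy=v^2$ with zero data. Then $(\Box+2u)(y-v)=-(\mathscr N[u]-f)$. The derivative of $\mathcal L$ at $u$ in the direction $\Pi_Ny-v$ therefore tends to $-2\mathcal L(u)$. This proves part 1.

Let $u$ lie in a trap. For small $\delta$, the paths of Lemma 3 stay in that trap, so they cannot end at $u^*$. Thus (b) fails, which proves part 2. Likewise (a) fails for $\bar\tau=1$, so it holds with equality for some $\bar\tau<1$. Letting $\delta\to0$ gives $\sqrt\ell\le(1-\bar\tau)\sqrt{\mathcal L(u)}$, which is (4). ∎

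#### 3.3.3. The barrier

For $0\le t\le S$, let $K_t=P$ if $R<\infty$, and let $K_t=\{|x|<2S-t\}$ if $R=\infty$. Given $w\in C^2([0,(1+\theta)S]\times\overline{K_0})$ and $s=\pm1$, define

$$
h=\Box w+qw+w^2-W^2,\qquad \alpha=\frac{\int_{K_0}w(0)\phi}{\int_{K_0}W(0)\phi},
$$

$$
\rho_0=\|w(0)-sW(0)\|_{L^2(K_0)}+\|w\|_{L^2((0,S)\times\partial P)},\qquad \rho_1=\|w_t(0)\|_{L^2(K_0)}+\|h\|_{L^2}.
$$

The last norm is taken over the whole domain of $w$.

**Proposition 1 (Barrier).** *There are $A$ and $S_0$, depending only on $\theta$, such that for $S\ge S_0$ and $S_0\le R\le\infty$ we have $|W|\le\theta/2$ and the following holds. If*

$$
\rho_0e^{\kappa S}+(\rho_1+\epsilon_R\rho_0)e^S\le A^3, \tag{5}
$$

*then $\alpha\ne0$. If in addition $R=\infty$ and $s\alpha<0$, then $\sup|w-sW|\ge cA$.*

*Proof.* We choose $A$ small, then a radius $r\ge1$ large, then $S_0$ large. The constants $c,C$ are independent of these choices. Since $|W|\le CA$, the bound on $W$ holds for small $A$.

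*Step 1: $w$ follows $\alpha W$ during the growth phase.* Put $y=w-\alpha W$. In $L^2(K_0)$, the decomposition $w(0)-sW(0)=y(0)+(\alpha-s)W(0)$ is orthogonal. Hence

$$
\|y(0)\|_{L^2(K_0)}\le\rho_0,\qquad |\alpha-s|\le C\rho_0e^S/A\le Ce^{(1-\kappa)S}.
$$

So $S'=S-\log\max(1,|\alpha|)$ lies in $[1,S]$. We claim that

$$
m(t):=\|y(t)\|_{L^2(K_t)}\le CA^2e^{\kappa(t-S')},\qquad 0\le t\le S'. \tag{6}
$$

We have $(\Box+q)y=F+h$ with $F=W^2-w^2$, and $y_t(0)=w_t(0)$. If $R=\infty$, set the initial data to zero outside $K_0$, set $F$ and $h$ to zero outside the cone $\{x\in K_t\}$, and solve on the plane. By finite speed of propagation this does not change $y$ in the cone, so we keep the notation.

Assume that $m(t)\le Ae^{\kappa(t-S')}$ on an interval $[0,t_1]\subset[0,S']$. By (5), this holds strictly at $t=0$. Both $W(t)$ and $\alpha W(t)$ have $L^2$ norm at most $CAe^{t-S'}$, so on this interval

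$$
\|F(t)\|_1\le CA^2e^{2\kappa(t-S')}.
$$

Let $\zeta$ be the function of Lemma 2 with this $F$ and with $g=w|_{\partial P}$. Then

$$
\|\zeta(t)\|_2\le CA^2e^{2\kappa(t-S')}+C\rho_0\sqrt{1+t}.
$$

The function $y-\zeta$ has zero boundary values and solves $(\Box+q)(y-\zeta)=h-q\zeta$. By (2) and the spectral theorem, the component of $y$ orthogonal to $\phi$ satisfies

$$
\begin{aligned}
\|y^\perp(t)\|_2&\le\|\zeta(t)\|_2+C(\rho_0+\rho_1)e^{\kappa t}+C\int_0^te^{\kappa(t-t')}\big(\|h(t')\|_2+\|\zeta(t')\|_2\big)dt'\\
&\le C(\rho_0+\rho_1)e^{\kappa t}+CA^2e^{2\kappa(t-S')}.
\end{aligned}
$$

The coefficient $k=\langle y,\phi\rangle$ satisfies $k(0)=0$, $|k'(0)|\le\rho_1$ and

$$
k''+Qk=\langle F+h,\phi\rangle-\int_{\partial P}w\,\partial_{\mathbf n}\phi .
$$

Since $\phi$ is bounded and $2\kappa\ge\frac32$, estimate (2) gives

$$
|k(t)|\le C(\rho_1+\epsilon_R\rho_0)e^t+CA^2e^{2\kappa(t-S')}.
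$$

Together with (5), these bounds give (6) on $[0,t_1]$. For $CA\le\frac12$ this improves the assumed bound, so (6) holds on $[0,S']$ by continuity.

*Step 2: $\alpha=0$ is impossible.* Suppose $\alpha=0$. Then $y=w$ and $S'=S$. Let

$$
\chi(t,x)=\xi\big((t-S)/r\big)^4\,\xi\big(|x|/r\big)^4,\qquad Z=\{|x|\le2r\}\cap\big(\{t\ge S+r\}\cup\{|x|\ge r\}\big).
$$

Choose $r$ so large that $a'=-a$ on $[S+r,\infty)$ and $e^{-r}+\int_{|x|\ge r}\phi_\infty\le A^3$. Then choose $S_0>2r/\theta$ so large that $\frac12\phi_\infty\le\phi\le2\phi_\infty$ and $|\nabla\phi|\le2\phi$ on $\{|x|\le2r\}$.

The first and second derivatives of $\chi$ are bounded by $C\chi^{1/2}$. Therefore

$$
|(\Box+q)(\chi W)|=|W\Box\chi+2\chi_tW_t-2\nabla\chi\cdot\nabla W|\le C\chi^{1/2}|W|\mathbf 1_Z,\qquad \iint_Z|W|\le CA^4 .
$$

Multiply the definition of $h$ by $\chi W$ and integrate by parts. Since $\partial_t(\chi W)(0)=0$,

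$$
\iint\chi W^3=\iint w^2\chi W+\iint w\,(\Box+q)(\chi W)-\int w_t(0)(\chi W)(0)-\iint h\chi W .
$$

By Young's inequality, the second term on the right is at most $\iint w^2\chi|W|+C\iint_Z|W|$. The last two terms are at most $CA\rho_1\le CA^4$. Hence

$$
\iint\chi W^3\le\iint w^2\chi\,(W+|W|)+CA^4 . \tag{7}
$$

The weight $W+|W|$ vanishes for $t\ge S$, so no estimate on $w$ is needed there. For $t\le S$, the disk $\{|x|\le2r\}$ lies in $K_t$, and (6) bounds the integral on the right by $CA^5$.

On the left, the time cutoff removes only negative values of $a^3$. Thus

$$
\iint\chi W^3\ge A^3\Big(\int_0^\infty a^3\Big)\int_{|x|\le1}\phi^3\ge cA^3 .
$$

So (7) gives $cA^3\le CA^4$, which is false for small $A$.

*Step 3: the error beyond the barrier.* Let $R=\infty$ and $s\alpha<0$. Then $|\alpha-s|\ge e^{S-S'}$. At $t=S'-1$, Lemma 1 and (6) give

$$
\Big|\int_{K_t}(w-sW)\phi\Big|\ge|\alpha-s|\,A\,a(t)\int_{K_t}\phi^2-m(t)\ge cA-CA^2 .
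$$

Since $\|\phi\|_1\le C$, the claim follows for small $A$. ∎

#### 3.3.4. Existence of traps and the sharp threshold

For $\mu\ge1$ and $x_0\in G$, write $[g]_{x_0}(t,x)=\mu^2g(\mu t,\mu(x-x_0))$. This scaling preserves the form of $\mathscr N$. It multiplies the squared $L^2$ norms of initial and boundary values by $\mu^2$, that of the initial velocity by $\mu^4$, and that of the residual by $\mu^5$.

Suppose that $u^*=[q/2+sW]_{x_0}$ and $u=[q/2+w]_{x_0}$ on the rescaled domain of Proposition 1, and that this domain lies in $\overline\Omega$. If $R<\infty$, suppose also that $P$ rescales to $G$. Then (1) gives

$$
\rho_0\le2\mu^{-1}\sqrt{\mathcal L(u)},\qquad \rho_1\le(1+\lambda^{-1/2})\,\mu^{-2}\sqrt{\mathcal L(u)}. \tag{8}
$$

**Theorem 2 (Many traps behind high barriers).** *There are absolute constants $c,C>0$ such that for every $n\ge n_0(T,\lambda)$ the following holds. There are targets $u^s$, indexed by $s\in\{\pm1\}^n$, with $\|u^s\|_\infty\le Cn^{12}$, and continuous affine functionals $\alpha_1,\dots,\alpha_n$ on $\mathcal U$ with $\alpha_j(u^s)=s_j$. The loss $\mathcal L_s$ of the target $u^s$ satisfies:*

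1. *$\mathcal L_s(u^{s'})\le C/n$ for all $s,s'$;*
2. *$\mathcal L_s>n$ on each hyperplane $\{\alpha_j=0\}$;*
3. *if $\mathcal L_s(u)\le n$ and $s_j\alpha_j(u)<0$ for some $j$, then $\|u-u^s\|_\infty\ge c\|u^s\|_\infty$.*

*Thus each $u^s$ has at least $2^n-1$ traps of height $n$ and floor at most $C/n$. Every function in these traps has relative maximum error at least $c$.*

*Proof.* Take $\theta=1$, so that $\kappa=\frac34$, and let

$$
R=\infty,\qquad \mu=n^6,\qquad S=7\log n .
$$

For large $n$, the square $G$ contains $n$ disjoint closed disks of radius $20S/\mu$. Call their centers $x^1,\dots,x^n$ and define

$$
U=\sum_j\big[\tfrac12\,\xi\big(\tfrac{|x|}{10S}\big)\,q\big]_{x^j},\qquad W_j=\big[\xi\big(\tfrac{|x|}{5S}\big)\,W\big]_{x^j},\qquad u^s=U+\sum_js_jW_j .
$$

Then $\|u^s\|_\infty\le C\mu^2$. Given $u\in\mathcal U$, define $w_j$ by $u-U=[w_j]_{x^j}$, and let $\alpha_j(u)$ be the number $\alpha$ associated with $w_j$. Both cutoffs equal $1$ on $K_0$, so $\alpha_j(u^s)=s_j$.

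All the targets have the same boundary values and initial velocity. The squared distance between their initial values is at most $Cn\mu^2e^{-2S}=C/n$. Since the $W_j$ have disjoint supports,

$$
\mathscr N[u^{s'}]-\mathscr N[u^s]=\sum_j(s_j'-s_j)(\Box+2U)W_j .
$$

Only derivatives of the cutoff contribute to $(\Box+2U)W_j$, and $\phi+|\nabla\phi|\le Ce^{-|x|}$. The squared norm of this difference is therefore at most $Cn\mu^5e^{-5S}=Cn^{-4}$. This proves part 1.

If $\mathcal L_s(u)\le n$, then (8) gives, for each $j$,

$$
\rho_0e^{\kappa S}\le2n^{-1/4},\qquad \rho_1e^S\le(1+\lambda^{-1/2})\,n^{-9/2}.
$$

So (5) holds for large $n$, and Proposition 1 gives parts 2 and 3.

By part 2, the signs of the $\alpha_j$ are constant on each component of $\{\mathcal L_s<n\}$. The $2^n$ functions $u^{s'}$ therefore lie in different components. ∎

Let $\ell(M)$ be the infimum of the floors of all traps, of any height, over all targets with $\|u^*\|_\infty\le M$. This is the largest level such that a smaller loss always rules out being in a trap.

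**Theorem 3 (Sharp warm-up threshold).** *For fixed $T$ and $\lambda$,*

$$
\lim_{M\to\infty}\frac{\log(1/\ell(M))}{\sqrt M}=2\sqrt2\,T .
$$

*Proof.* Theorem 1 shows that the upper limit is at most $2\sqrt2\,T$. For the converse, fix $\theta\in(0,1]$ and take

$$
\mu^2=\frac{2M}{1+5\theta},\qquad R=\frac\mu2,\qquad S=\frac{\mu T}{1+\theta},\qquad u^\pm=[q/2\pm W]_{(1/2,1/2)} .
$$

The domain of Proposition 1 rescales exactly to $\overline\Omega$. Since $|q|+2|W|\le1+5\theta$, we have $\|u^\pm\|_\infty\le M$.

Let $u^+$ be the target. The functions $u^\pm$ have the same source, boundary values and initial velocity, so

$$
0<\mathcal L(u^-)=4\mu^2\|W(0)\|_2^2\le C\mu^2e^{-2S}.
$$

Put $H=2\mathcal L(u^-)$. If $\mathcal L(u)<H$, then by (8) the left side of (5) is at most

$$
C_{\theta,\lambda}\big(e^{-(1-\kappa)S}+\mu^{-1}+\epsilon_R\big).
$$

This tends to zero as $M\to\infty$. For large $M$, the functional $\alpha$ therefore has no zero on $\{\mathcal L<H\}$. It equals $\pm1$ at $u^\pm$, so $u^-$ lies in a trap. Hence $\ell(M)\le C\mu^2e^{-2S}$ and

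$$
\liminf_{M\to\infty}\frac{\log(1/\ell(M))}{\sqrt M}\ge\frac{2\sqrt2\,T}{(1+\theta)\sqrt{1+5\theta}} .
$$

Let $\theta\to0$. ∎

## 4. Consequences for alternating training

We now pass from function space to the model of Section 2.2. Call $z_\omega$ an *embedding* if it is injective on $\overline\Omega$ with injective differential. This holds when all hidden weight matrices have full column rank. In particular, it holds for almost every $\omega$ in the network of four layers of width 80 that [3] uses for this equation.

**Theorem 4 (Trapped training).** *Let $\mathcal C$ be a trap of height $H$ and floor $\ell$, such as any of those in Theorem 2.*

1. *Fix $\omega$ such that $z_\omega$ is an embedding. Almost surely, for all large $D$, the function $\beta\mapsto\mathcal L(u_{\omega,\beta})$ has a local minimizer $\beta_D$ with $u_D=u_{\omega,\beta_D}\in\mathcal C$, and*

$$
\mathcal L(u_D)\downarrow\ell,\qquad \frac{\|u_D-u^*\|_{L^2(\Omega)}}{\|u^*\|_{L^2(\Omega)}}\to\infty .
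$$

   *(For $u^*=0$, read the absolute error.) The global minimizers converge to $u^*$ in $L^2(\Omega)$.*

2. *Consider a descending run, with any network, bandwidth and $D$, that starts at $u^0\in\mathcal C$. Suppose that $|\Phi-\mathcal L|\le\delta$ along its path and that $H_0:=\mathcal L(u^0)+2\delta<H$. Then every iterate and every accumulation point gives a function $u\in\mathcal C$, and*

$$
\mathcal L(u)>\ell>0,\qquad \|u\|_{L^2(\Omega)}^2\ge\frac1{C_1}\log\frac{c_1}{\sqrt{H_0}-\sqrt\ell}.
$$

*Proof.* Let $\mathcal V_D$ be the span of the entries of $\psi_D$. These spaces are nested, and we first show that their union is dense in $\mathcal U$. Almost surely the $\mathbf b_j$ are dense, so the closure of the union contains $\cos(2\pi\mathbf b^\top z_\omega)$ and $\sin(2\pi\mathbf b^\top z_\omega)$ for every $\mathbf b$. Differentiating at $\mathbf b=0$ shows that it contains all polynomials in $z_\omega$. Since $z_\omega$ is an embedding, every polynomial in $(t,x)$ is a smooth function of $z_\omega$ on $\overline\Omega$, and hence lies in the closure. Density follows.

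For large $D$, the space $\mathcal V_D$ therefore meets the open set $\mathcal C$. The loss is coercive on this finite-dimensional space, because $\|u^2\|_{L^2}$ grows quadratically and $\|\Box u\|_{L^2}$ at most linearly. The sets $\mathcal V_D\cap\mathcal C\cap\{\mathcal L\le H'\}$ with $H'<H$ are thus compact. Hence $\mathcal L$ attains its minimum over $\mathcal V_D\cap\mathcal C$ at some $u_D$.

As $\mathcal C$ is open, any coefficient vector of $u_D$ is a local minimizer. Density gives $\mathcal L(u_D)\downarrow\ell$, and Theorem 1 gives the divergence of the error. Density also shows that the global minimum tends to zero, so the global minimizers converge by Lemma 3.

For part 2, the run traces a continuous path in $\mathcal U$ on which $\mathcal L\le H_0<H$. The path stays in the closed set $\mathcal C\cap\{\mathcal L\le H_0\}$, and so do its accumulation points. Now apply Theorem 1. ∎

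For the exact loss, $\delta=0$. For independent uniform collocation with matching weights, the uniform law of large numbers gives $\delta\to0$ almost surely on each fixed compact parameter set.

The two parts combine as follows for the targets of Theorem 2 and the exact loss. Given any $E$, almost surely for all large $D$ there is a nonempty open set of parameters with loss $O(1/n)$ from which every descending run has relative $L^2$ error above $E$ at every iteration.

**Remark 1 (A common warm start).** The quantity $\sqrt{\mathcal L_s(u)}$ is the distance between the data of $u$ and those of $u^s$. For large $n$, a function with $\mathcal L_s(u)<n/2$ for one $s$ therefore has loss below $n$ for all $2^n$ problems of Theorem 2. It lies in a trap for all but at most one of them. A warm-up that does not distinguish their data cannot avoid the traps by reaching a small loss.

**Remark 2 (Starting from zero).** Take $s\ne s'$ in Theorem 2. Consider the operator $\Box v+2u^{s'}v+v^2$, which has a smooth potential, with target $u^s-u^{s'}$. Its loss at $v$ is $\mathcal L_s(u^{s'}+v)$. For this equation the zero function lies in a trap, so every descending run on the exact loss that starts at $\beta=0$ is trapped, whatever the hidden weights.

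**Remark 3 (Relation to the FALM-PINN experiments).** Theorem 4 is consistent with the convergence theorem of [3], and part 2 covers the step sizes under which that theorem is proved. The experiments in [3] use Adam and very small damping. Such runs need not be descending and could cross a barrier. We also do not claim that the particular manufactured solution tested there has a trap.

## 5. Conclusion and future work

For the quadratic Klein–Gordon equation, convergence to critical points cannot in general be strengthened to convergence to the solution by adding features or collocation points. Blow-up for nearby data can disconnect the sublevel sets of the loss, and minimizing within the wrong component drives the error to infinity. In the worst case, the loss level that excludes these components is $\exp(-(2\sqrt2+o(1))T\sqrt M)$.

Three questions remain. We do not know whether the zero function can lie in a trap for the equation without a potential. Our examples use penalized initial data, so exactly imposed initial conditions need a separate argument. It would also be useful to know whether LM iterations that are allowed to increase the loss cross the barriers reliably.

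## Appendix A. Worked example: the viscous Burgers equation

The path of Lemma 3 shows that another benchmark of [3] has no traps, although its nonlinearity is also quadratic. Take $\mathscr N[u]=u_t+uu_x-\nu u_{xx}$ on a bounded interval, with $\nu>0$, a smooth target, and $L^2$ penalties on the initial and Dirichlet data. Given a $C^2$ function $u$, put $v=u-u^*$ and $\bar u=u-\tau v$. The correction $y_\tau$ now solves

$$
y_t-\nu y_{xx}+(\bar uy)_x+yy_x=\tau(1-\tau)vv_x
$$

with zero data. Multiplying by $y$ gives

$$
\tfrac12\tfrac{d}{dt}\|y\|_2^2+\nu\|y_x\|_2^2=-\tfrac12\int\bar u_xy^2+\tau(1-\tau)\int vv_xy .
$$

The cubic term has vanished, so $y$ is bounded in $L^2(0,T;H_0^1)\subset L^2(0,T;L^\infty)$ with no smallness assumption. Multiplying by $-y_{xx}$ and applying Gronwall's inequality then bounds $y$ in

$$
X=\{y\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H_0^1):y(0)=0\}.
$$

Hence $y_\tau$ exists on $[0,T]$ for every $\tau\in[0,1]$ and depends continuously on $\tau$ in $X$. The loss of $\bar u+y_\tau$ is $(1-\tau)^2\mathcal L(u)$.

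The loss is continuous in $y\in X$, and smooth functions are dense in $X$. Approximate $\tau\mapsto y_\tau$ by a polygonal path of smooth functions with $y_0=y_1=0$. This joins $u$ to $u^*$ inside $\{\mathcal L<H\}$ for every $H>\mathcal L(u)$. Every such sublevel set is therefore connected.
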